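\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vtran}{\mathcal{T}}
\newcommand{\ahi}{\alpha_{\mathrm{hi}}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\ip}[2]{\left\langle{#1},{#2}\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Worst-Case Rates of Hager--Zhang-type Conjugate Gradient Methods with Backtracking Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Hager--Zhang-type conjugate gradient method with parameter $\mu>1/4$ generates sufficient descent directions under every line search. This paper shows that its worst-case convergence rate nevertheless depends on the line search. We consider convex functions on Euclidean space with Lipschitz gradient whose initial level set lies within a given distance of the solution set. Under the Wolfe conditions, the error after $N$ iterations is $O(1/N)$. Under Armijo backtracking, the worst-case error is $\Theta(1/\sqrt N)$ if $\mu>1/2$, $\Theta(1/\log N)$ if $\mu=1/2$, and $\Theta(1)$ if $\mu<1/2$. Truncating the conjugate gradient parameter at zero gives $\Theta(1/\sqrt N)$ for every $\mu>1/4$. The lower bounds use functions of three variables that depend on $N$. They hold for every Armijo constant and every backtracking factor, provided that the product of the Lipschitz constant and the fixed initial trial step exceeds a constant. Moreover, we transfer the examples to small balls in any Riemannian manifold of dimension at least three, with any retraction.
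\end{abstract}

\section{Introduction}
Nonlinear conjugate gradient methods originate in the work of Hestenes and Stiefel \cite{hs} and Fletcher and Reeves \cite{fr}. The classical formulas need conditions on the step size merely to produce descent directions. Hager and Zhang \cite{hz,hzsurvey} removed this need by adding a correction term, weighted by a parameter $\mu>1/4$, to the Hestenes--Stiefel formula. They used $\mu=2$, and Dai and Kou \cite{daikou} later recommended $\mu=1$. Dai \cite{dai} applied the same correction to other formulas. Hager and Zhang \cite{hz} proved convergence under the Wolfe conditions for strongly convex functions and, with a truncation, for nonconvex ones. With the Armijo line search, convergence has been proved for modified versions of the method \cite{zhangzhou} and for related formulas on strongly convex functions \cite{chen}.

On Riemannian manifolds, Ring and Wirth \cite{ringwirth} and Sato and Iwai \cite{satoiwai} developed the convergence theory of conjugate gradient methods with retractions. Sakai and Iiduka \cite{si} introduced the Riemannian Hager--Zhang (HZ) method and proved that it satisfies the sufficient descent condition for all $\mu>1/4$ and all step sizes. In their experiments it was fast with both backtracking and Wolfe line searches, and they attributed this to the sufficient descent property. Sakai, Sato, and Iiduka \cite{ssi} then proved its convergence for a class of strongly convex functions, using the exponential map and the Wolfe conditions.

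Less is known about rates. Das Gupta, Freund, Sun, and Taylor \cite{dasgupta} studied exact line searches, under which the HZ method reduces to the Polak--Ribi\`ere--Polyak method. They obtained rates for strongly convex functions, together with examples of up to four iterations on which the method is no better than steepest descent. Complexity bounds are also available for methods with safeguards or restarts \cite{karimi,neumaier}. The nonconvergence examples of Powell \cite{powell84} and Diao \cite{diao} apply to the HZ formula, but their objective functions are nonconvex. We know of no published lower bound that separates the HZ method from steepest descent by an order of convergence on convex functions.

In this paper, we ask whether the independence of the line search proved in \cite{si} extends from the descent property to the convergence rate. It does not, even for convex functions on Euclidean space. Let $L$ be a Lipschitz constant of the gradient, and let $D$ be the supremum of the distance to the solution set over the initial level set. Table \ref{tab:rates} gives the worst-case value of $(f(x_N)-f^\star)/(LD^2)$ for the HZ method and for its nonnegative truncation HZ+. It also gives the worst-case value of $\min_{k\le N}\norm{g_k}^2/(L(f(x_0)-f^\star))$, where $g_k$ is the gradient at $x_k$. For $\mu=2$, the value used in \cite{si}, the number of iterations needed to reach $\norm{g_k}\le\epsilon$ is therefore $\Theta(\epsilon^{-4})$ with backtracking. It is $O(\epsilon^{-2})$ with a Wolfe line search, and also for steepest descent with the same backtracking.

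\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\hline
 & $1/4<\mu<1/2$ & $\mu=1/2$ & $\mu>1/2$\\
\hline
HZ or HZ+, Wolfe & $O(1/N)$ & $O(1/N)$ & $O(1/N)$\\
HZ, backtracking & $\Theta(1)$ & $\Theta(1/\log N)$ & $\Theta(1/\sqrt N)$\\
HZ+, backtracking & $\Theta(1/\sqrt N)$ & $\Theta(1/\sqrt N)$ & $\Theta(1/\sqrt N)$\\
\hline
\end{tabular}
\caption{Worst-case rates for convex functions on $\real^n$, $n\ge3$. In the last two rows, $L\ge L_0/\ahi$ is fixed, where $\ahi$ is the initial trial step and $L_0$ depends only on $\mu$, the Armijo constant, and the backtracking factor.\label{tab:rates}}
\end{table}

The last two rows are the contribution of this paper. The first row is included for comparison, and its short proof adapts the product argument in Powell's analysis of the BFGS method \cite{powell76}. Our examples follow the practice of prescribing the iterates before the function \cite{powell84}, and they use smoothed maxima of affine functions, as is usual for oracle lower bounds \cite{guzman}. The observation specific to the HZ formula is that it does not depend on the length of the gradient difference. Without a curvature condition, an arbitrarily small convex perturbation can therefore steer the search direction.

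The examples depend on $N$. For the rates $1/\sqrt N$ and $1/\log N$, their iterates travel a distance much larger than $D$. We do not claim these lower bounds for classes in which the diameter of the level set or the condition number is fixed.

Section \ref{sec:methods} describes the methods and the line searches. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds in Euclidean space. Section \ref{sec:manifold} carries the lower bounds over to Riemannian manifolds, and Section \ref{sec:conclusion} summarizes the results.

\section{Hager--Zhang-type Conjugate Gradient Methods}\label{sec:methods}
Let $M$ be a Riemannian manifold with a retraction $R$, that is, a smooth map $R:TM\to M$ with $R_x(0_x)=x$ and $\mathrm{D}R_x(0_x)=\mathrm{id}$ (see \cite{ams}). The scaled vector transport $\vtran^S_\eta(\xi)$ of \cite{satoiwai} is the vector $\mathrm{D}R_x(\eta)[\xi]$, shortened to length $\norm{\xi}$ if it is longer. To minimize $f:M\to\real$, put $g_k:=\grad f(x_k)$, $\eta_0:=-g_0$, and
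\begin{align*}
x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad
\eta_{k+1}=-g_{k+1}+\beta_{k+1}\vtran^S_{\alpha_k\eta_k}(\eta_k).
\end{align*}
If $g_k=0$, the method stops and all later iterates are defined to be $x_k$. The HZ method of \cite{si}, with $\mu>1/4$, uses
\begin{align}\label{eq:HZ}
\beta^{\mathrm{HZ}}_{k+1}=\ip{g_{k+1}}{\xi_{k+1}}-\mu\norm{\xi_{k+1}}^2\ip{g_{k+1}}{\vtran^S_{\alpha_k\eta_k}(\eta_k)},
\end{align}
where
\begin{align*}
\xi_{k+1}=\frac{y_{k+1}}{\ip{g_{k+1}}{\vtran^S_{\alpha_k\eta_k}(\eta_k)}-\ip{g_k}{\eta_k}},\qquad
y_{k+1}=g_{k+1}-\vtran^S_{\alpha_k\eta_k}(g_k).
\end{align*}
We set $\xi_{k+1}=0$ if the denominator vanishes. This will not happen in our examples. The HZ+ method uses $\beta_{k+1}=\max\{\beta^{\mathrm{HZ}}_{k+1},0\}$. On $\real^n$ we take $R_x(\eta)=x+\eta$, so that $\vtran^S$ is the identity and $\xi_{k+1}=y_{k+1}/\ip{y_{k+1}}{\eta_k}$.

Let $\phi_k(\alpha):=f(R_{x_k}(\alpha\eta_k))$ and $0<c_1<1$. The Armijo condition is
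\begin{align}\label{eq:Armijo}
\phi_k(\alpha)\le\phi_k(0)+c_1\alpha\ip{g_k}{\eta_k}.
\end{align}
The Wolfe conditions consist of \eqref{eq:Armijo} and $\phi_k'(\alpha)\ge c_2\phi_k'(0)$, where $c_1<c_2<1$. By backtracking we mean Algorithm \ref{alg:back}, with the same $\ahi$ in every iteration. The experiments in \cite{si} use $\ahi=1$, $\rho=1/2$, and $c_1=10^{-4}$.

\begin{algorithm}
\caption{Backtracking line search \cite[Algorithm 2]{si}.\label{alg:back}}
\begin{algorithmic}[1]
\REQUIRE $\ahi>0$ and $\rho,c_1\in(0,1)$.
\STATE $\alpha\leftarrow\ahi$
\WHILE{$\alpha$ violates \eqref{eq:Armijo}}
\STATE $\alpha\leftarrow\rho\alpha$
\ENDWHILE
\RETURN $\alpha_k=\alpha$
\end{algorithmic}
\end{algorithm}

Sections \ref{sec:upper} and \ref{sec:lower} concern the following problems.

\begin{assumption}\label{asm:main}
The function $f:\real^n\to\real$ is convex, its gradient is $L$-Lipschitz, and its set $X^\star$ of minimizers is nonempty.
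\end{assumption}

We write $f^\star:=\min f$ and
\begin{align*}
\Delta:=f(x_0)-f^\star,\qquad D:=\sup\{\dist(x,X^\star):f(x)\le f(x_0)\}.
\end{align*}
For $N\ge1$, the backtracking rates in Table \ref{tab:rates} are denoted by
\begin{align*}
\omega(N):=\begin{cases}
1/\sqrt N & \text{for HZ with }\mu>1/2\text{ and for HZ+},\\
1/\log(N+1) & \text{for HZ with }\mu=1/2,\\
1 & \text{for HZ with }1/4<\mu<1/2.
\end{cases}
\end{align*}
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\mu$, $c_1$, and $\rho$ (or $c_2$, for the Wolfe conditions).

\section{Convergence Rates of the HZ and HZ+ Methods}\label{sec:upper}
We begin with the two known results that we use.

\begin{proposition}\label{prop:known}
\leavevmode
\begin{description}
\item[(P1)] For any step sizes, the HZ and HZ+ methods satisfy $\ip{g_k}{\eta_k}\le-\kappa\norm{g_k}^2$ with $\kappa=1-1/(4\mu)$.
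\item[(P2)] If $f:\real^n\to\real$ is convex with $L$-Lipschitz gradient, then, for all $x$ and $z$,
\begin{gather*}
\frac{1}{2L}\norm{\nabla f(z)-\nabla f(x)}^2\le f(z)-f(x)-\ip{\nabla f(x)}{z-x}\le\frac L2\norm{z-x}^2,\\
\norm{\nabla f(z)-\nabla f(x)}^2\le L\ip{\nabla f(z)-\nabla f(x)}{z-x}.
\end{gather*}
\end{description}
\end{proposition}

Statement (P1) is \cite[Theorem 3.4]{si}; a truncated direction equals $-g_k$ and satisfies it trivially. Statement (P2) is \cite[Theorem 2.1.5]{nesterov}.

\subsection{The Angle between the Search Direction and the Gradient}
Let Assumption \ref{asm:main} hold, let every step size satisfy \eqref{eq:Armijo}, and suppose that $g_0,\dots,g_N$ are nonzero. Put
\begin{gather*}
e_k:=\frac{\eta_k}{\norm{\eta_k}},\qquad \ell_k:=\alpha_k\norm{\eta_k},\qquad \gamma_k:=\norm{g_k},\\
\sigma_k:=-\ip{g_k}{e_k},\qquad \sigma_k':=-\ip{g_{k+1}}{e_k},\\
s_k:=\frac{\sigma_k}{\gamma_k},\qquad t_k:=\frac{\ip{y_{k+1}}{e_k}}{\norm{y_{k+1}}},\qquad
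q_k:=\frac{L\sigma_k\ell_k}{\gamma_k^2},\qquad Q_N:=\sum_{k<N}q_k,
\end{gather*}
with $t_k:=1$ if $y_{k+1}=0$. By Proposition \ref{prop:known}, the cosines $s_k$ and $t_k$ lie in $(0,1]$. Note that $s_0=1$. The second line of (P2) gives
\begin{align}\label{eq:y1}
\sigma_k-\sigma_k'=t_k\norm{y_{k+1}},\qquad \norm{y_{k+1}}\le L\ell_kt_k=\frac{\gamma_kq_kt_k}{s_k}.
\end{align}
Since $f\le f(x_k)$ on the segment $[x_k,x_{k+1}]$, the first line of (P2) gives
\begin{align}\label{eq:y2}
\norm{\nabla f(x)-g_k}\le\gamma_k\sqrt{2q_k}\qquad(x\in[x_k,x_{k+1}]).
\end{align}

Suppose that Algorithm \ref{alg:back} is used and $L\ahi\ge1$. If $\alpha_k=\ahi$, then $q_k\ge\kappa$ by (P1). Otherwise the step of length $\ell_k/\rho$ was rejected, and (P2) yields $\ell_k\ge2\rho(1-c_1)\sigma_k/L$. In both cases,
\begin{align}\label{eq:sq}
s_k^2\le Cq_k.
\end{align}

\begin{lemma}\label{lem:angle}
In the above setting, the following hold for $k<N$.
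\begin{description}
\item[(i)] The HZ and HZ+ methods satisfy $t_k\le Cs_{k+1}$.
\item[(ii)] Let Algorithm \ref{alg:back} be used with $L\ahi\ge1$. For HZ with $\mu>1/2$ and for HZ+, there are constants $\theta,C_0>0$, depending only on $\mu,\rho,c_1$, such that
\begin{align}\label{eq:key}
s_k^2+\theta t_k^2\le(1+C_0q_k)s_{k+1}^2.
\end{align}
For HZ with $\mu=1/2$, \eqref{eq:key} holds with $\theta=0$.
\end{description}
\end{lemma}
\begin{proof}
We omit the index $k$ and write $y=y_{k+1}$ and $s_+=s_{k+1}$. If $\beta_{k+1}=0$, then $s_+=1$. In this case (i) is clear, and \eqref{eq:key} follows from \eqref{eq:sq} for any $\theta\le1$. We may therefore assume that $\beta_{k+1}=\beta^{\mathrm{HZ}}_{k+1}\ne0$. Put
\begin{align*}
s':=\frac{\sigma'}{\gamma_{k+1}},\qquad a:=\frac{\abs{s'}}{t},\qquad
b:=\frac{\beta^{\mathrm{HZ}}_{k+1}\norm{\eta_k}}{\gamma_{k+1}},\qquad w:=\frac{\norm{\eta_{k+1}}}{\gamma_{k+1}}.
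\end{align*}
Whenever $y\neq0$, \eqref{eq:HZ} and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:b}
\abs{b-\mu s'/t^2}\le1/t.
\end{align}
Hence $bs'\ge\mu a^2-a$ and $w\le1+\abs{b}\le(2+\mu a)/t$. Moreover, $w^2=1+2bs'+b^2$ and $s_+=(1+bs')/w$. Since $\mu>1/4$, we have $1-a+\mu a^2\ge c(2+\mu a)$ for all $a\ge0$. This proves (i).

For (ii), we take $\theta$ so small that $\theta t^2\le s_+^2$, which (i) allows. If $s'\le0$, then \eqref{eq:y1} gives $\sigma\le t\norm{y}\le\gamma qt^2/s$. Thus $s^2\le qt^2\le Cqs_+^2$, and \eqref{eq:key} follows.

Now let $s'>0$. The formulas for $w^2$ and $s_+$ give
\begin{align*}
s_+^2-s'^2=\frac{(1-s'^2)(1+2bs')}{w^2},\qquad 1+2bs'\ge1-2a+2\mu a^2.
\end{align*}
The last polynomial is nonnegative if $\mu=1/2$, and it is at least $c(2+\mu a)^2$ if $\mu>1/2$. For HZ+ we have $b>0$, so that $1+2bs'\ge\max\{1,1-2a+2\mu a^2\}\ge c(2+\mu a)^2$. Therefore
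\begin{align}\label{eq:gain}
s_+^2\ge s'^2+\theta t^2(1-s'^2),
\end{align}
with $\theta=0$ for HZ with $\mu=1/2$, and with a small constant $\theta>0$ in the other cases. In particular, $s'\le s_+$.

Next, $\sigma=\sigma'+t\norm{y}\le s'\gamma+(s'+t)\norm{y}$. Together with \eqref{eq:y1} and (i), this gives
\begin{align}\label{eq:loss}
s^2-s'^2\le2s(s-s')\le2qt(s'+t)\le Cqs_+^2.
\end{align}
Finally, $s'^2\le Cq$. This is trivial if $q\ge1/8$. If $q<1/8$, then $\gamma_{k+1}\ge\gamma/2$ by \eqref{eq:y2}, so $s'\le2s$ and \eqref{eq:sq} applies. Hence $t^2s'^2\le Cqs_+^2$ by (i). Combining this with \eqref{eq:gain} and \eqref{eq:loss} proves \eqref{eq:key}.
\end{proof}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Let $f$ satisfy Assumption \ref{asm:main}, and apply the HZ or HZ+ method with Algorithm \ref{alg:back}, where $L\ahi\ge1$. Then, for all $N\ge1$,
\begin{align*}
f(x_N)-f^\star\le CLD^2\omega(N),\qquad \min_{k\le N}\norm{g_k}^2\le CL\Delta\,\omega(N).
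\end{align*}
If the step sizes instead satisfy the Wolfe conditions, both bounds hold with $1/N$ in place of $\omega(N)$, for every $\mu>1/4$.
\end{theorem}
\begin{proof}
We may assume that $g_0,\dots,g_N$ are nonzero. Put $\delta_k:=f(x_k)-f^\star$. By \eqref{eq:Armijo}, $c_1q_k\le L(\delta_k-\delta_{k+1})/\gamma_k^2$. Convexity gives $\delta_k\le D\gamma_k$, and so $c_1q_k\le LD^2(1/\delta_{k+1}-1/\delta_k)$. Summing these two inequalities over $k<N$, we obtain
\begin{align*}
c_1Q_N\le\frac{L\Delta}{\min_{k\le N}\gamma_k^2},\qquad c_1Q_N\le\frac{LD^2}{\delta_N}.
\end{align*}
It remains to bound $Q_N$ from below.

\emph{Wolfe conditions.} Here $\sigma_k-\sigma_k'\ge(1-c_2)\sigma_k$. By \eqref{eq:y1}, \eqref{eq:y2}, and Lemma \ref{lem:angle}(i),
\begin{align*}
(1-c_2)s_k\le t_k\sqrt{2q_k}\le Cs_{k+1}\sqrt{q_k}.
\end{align*}
Since $s_0=1\ge s_N$, multiplying over $k<N$ gives $\prod_{k<N}q_k\ge c^N$. The arithmetic--geometric mean inequality yields $Q_N\ge cN$.

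\emph{Backtracking, HZ with $\mu\le1/2$.} For every $\mu$, \eqref{eq:sq} gives $Q_N\ge q_0\ge c$, which settles the case $\mu<1/2$. If $\mu=1/2$, then \eqref{eq:key} gives $s_k^2\ge e^{-C_0Q_N}$ for $k\le N$. By \eqref{eq:sq}, $N\le CQ_Ne^{C_0Q_N}$, and hence $Q_N\ge c\log(N+1)$.

\emph{Backtracking, HZ with $\mu>1/2$ or HZ+.} Put $\Phi_k:=\log s_k^2+(C_0+1)Q_k$. Then $\Phi_0=0$, and \eqref{eq:key} gives
\begin{align}\label{eq:Phi}
\Phi_{k+1}-\Phi_k\ge q_k+\log\left(1+\theta t_k^2/s_k^2\right).
\end{align}
Consequently,
\begin{align}\label{eq:smin}
0\le\Phi_k\le(C_0+1)Q_N,\qquad s_k^2\ge e^{-(C_0+1)Q_N}\qquad(k\le N).
\end{align}
Let $\tau\in(0,\kappa)$ be a small constant. Divide $\{0,\dots,N\}$ into blocks of consecutive indices according to the value of $\lfloor\Phi_k/\tau\rfloor$. There are at most $1+(C_0+1)Q_N/\tau$ blocks. We will show that each has at most $C(1+Q_N)$ elements.

Let $\{i,\dots,j\}$ be a block with $j>i$. In what follows, the constants in $O(\cdot)$ do not depend on $\tau$, and sums run over $i\le k<j$. By \eqref{eq:Phi} and the definition of $\Phi_k$,
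\begin{align*}
\sum q_k\le\tau,\qquad \sum t_k^2/s_k^2=O(\tau),\qquad s_k=(1+O(\tau))s_i\quad(i\le k\le j).
\end{align*}
By \eqref{eq:y1}, we have $\sum\norm{y_{k+1}}/\gamma_k=O(\tau)$ and $0\le\sigma_k-\sigma_k'\le\sigma_kq_kt_k^2/s_k^2$. Thus $\gamma_k=(1+O(\tau))\gamma_i$ for $i\le k\le j$, and both $\sigma_k$ and $\sigma_k'$ equal $(1+O(\tau))\sigma_i$ for $i\le k<j$.

For $i\le k<j$ we have $t_k=O(\sqrt\tau)s_i$. If $\tau$ is small, then $t_k<1$, so $y_{k+1}\ne0$, and \eqref{eq:b} gives $b\ge\mu s_i/(2t_k^2)>0$. In particular, no truncation occurs. The vector $e_{k+1}$ is the normalization of $e_k-g_{k+1}/(b\gamma_{k+1})$, so $\norm{e_{k+1}-e_k}\le2/b$. Therefore
\begin{align}\label{eq:turn}
\sum\norm{e_{k+1}-e_k}=O(\tau)s_i.
\end{align}

For $i\le k<j$, put $\Lambda_k:=\ell_k+\dots+\ell_{j-1}$. We claim that $\Lambda_k<\ell_k/\rho$. Since $q_k<\kappa$, the trial point $z:=x_k+\lambda e_k$ with $\lambda:=\ell_k/\rho$ was rejected. Suppose that $\Lambda_k\ge\lambda$, and let $x$ be the point at arc length $\lambda$ from $x_k$ on the polygon $x_k,x_{k+1},\dots,x_j$. By convexity, the derivative of $f$ along the segment $[x_l,x_{l+1}]$ is at most $-\sigma_l'$. Hence
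\begin{align*}
f(x)\le f(x_k)-(1-O(\tau))\sigma_i\lambda.
\end{align*}
By \eqref{eq:turn}, $\norm{z-x}=O(\tau)s_i\lambda$, and by \eqref{eq:y2}, $\norm{\nabla f(x)}\le2\gamma_i$. Also, $Ls_i\lambda=O(q_k)\gamma_i=O(\tau)\gamma_i$. It follows from (P2) that
\begin{align*}
f(z)\le f(x)+2\gamma_i\norm{z-x}+\frac L2\norm{z-x}^2\le f(x_k)-(1-O(\tau))\sigma_k\lambda.
\end{align*}
We fix $\tau$ so small that this implies the Armijo condition at $z$. This contradiction proves the claim.

The claim gives $\Lambda_{k+1}<(1-\rho)\Lambda_k$, and so $\ell_{j-1}\le(1-\rho)^{j-1-i}\ell_i/\rho$. The ratio $q_k/\ell_k=L\sigma_k/\gamma_k^2$ varies by a bounded factor on the block, and $q_i\le\tau$. Together with \eqref{eq:sq} and \eqref{eq:smin}, this gives
\begin{align*}
c\,e^{-(C_0+1)Q_N}\le q_{j-1}\le C(1-\rho)^{j-i}.
\end{align*}
Hence $j-i+1\le C(1+Q_N)$, and therefore $N\le C(1+Q_N)^2$. Since $Q_N\ge c$, we conclude that $Q_N\ge c\sqrt N$.
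\end{proof}

For steepest descent with Algorithm \ref{alg:back}, we have $s_k=1$. Then \eqref{eq:sq} gives $Q_N\ge cN$, which is the familiar rate $O(1/N)$.

\section{Lower Bounds for the Backtracking Line Search}\label{sec:lower}
In this section, we show that the backtracking rates in Theorem \ref{thm:upper} are attained.

\begin{theorem}\label{thm:lower}
Let $\mu>1/4$ and $\rho,c_1\in(0,1)$, and consider the HZ or HZ+ method with Algorithm \ref{alg:back}. There are constants $L_0\ge1$ and $c>0$ with the following property. For every $\ahi>0$ and $N\ge1$, there exist a $C^\infty$ function $f:\real^3\to\real$ satisfying Assumption \ref{asm:main} with $L=L_0/\ahi$, and a point $x_0$ with $0<D<\infty$, such that
\begin{align*}
f(x_N)-f^\star\ge cLD^2\omega(N),\qquad \min_{k\le N}\norm{g_k}^2\ge cL\Delta\,\omega(N).
\end{align*}
\end{theorem}

Suppose that an example is given for the initial trial step $1$, and let $t>0$. For the function $\ahi^{-1}t^2f(\cdot/t)$ and the initial trial step $\ahi$, the iterates starting from $tx_0$ are $tx_k$. It therefore suffices to treat $\ahi=1$, and either $D$ or $\Delta$ may be prescribed. The examples also satisfy Assumption \ref{asm:main} with any larger $L$, and they extend trivially to $\real^n$ for $n>3$. Thus Theorems \ref{thm:upper} and \ref{thm:lower} establish Table \ref{tab:rates}.

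\subsection{Reduction to Piecewise Affine Functions in the Plane}

\begin{definition}[Model run]\label{def:model}
Let $0<r\le1$. Let $F:\real^2\to\real$ be the maximum of finitely many affine functions, called pieces. Suppose that there is a unit vector $\bar e$ such that every piece $X$ satisfies $\norm{\nabla X}\le1/r$ and $\ip{\nabla X}{\bar e}\le-r$. Points $x_0,\dots,x_N$ form a model run with margin $r$ if the following hold.
\begin{description}
\item[(M1)] For each $k\le N$, $F$ is affine on the disk of radius $2r$ about $x_k$. Its gradient there is denoted by $g_k$.
\item[(M2)] For $k<N$, we have $x_{k+1}=x_k+\alpha_k\eta_k$, where $\alpha_k\in\{1,\rho,\rho^2,\dots\}$, $\ip{g_k}{\eta_k}<0$, and
\begin{align*}
F(x_{k+1})<F(x_k)+c_1\alpha_k\ip{g_k}{\eta_k}.
\end{align*}
If $\alpha_k<1$, then $F(x_k+\alpha_k\eta_k/\rho)>F(x_k)$.
\item[(M3)] We have $\eta_0=-g_0$ and $\eta_{k+1}=-g_{k+1}+\beta_{k+1}\eta_k$ for $k<N-1$. If $g_{k+1}\ne g_k$, then $\beta_{k+1}=\beta^{\mathrm{HZ}}_{k+1}$. If $g_{k+1}=g_k$, we call the update free, and we require only that
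\begin{align}\label{eq:free}
\beta_{k+1}\ge\ip{g_k}{p_k}-\mu\norm{p_k}^2\ip{g_k}{\eta_k}
\end{align}
for some $p_k\in\real^2$ with $\ip{p_k}{\eta_k}=1$ and $\ip{p_k}{x_l-x_k}>0$ for all $l>k$.
\end{description}
The cost of the run is $H:=\max\{1,F(x_0)-F(x_N)\}$.
\end{definition}

\begin{lemma}\label{lem:model}
Let a model run with margin $r$ and cost $H$ be given. There is a $C^\infty$ function $f:\real^3\to\real$ that satisfies Assumption \ref{asm:main} with $L$ depending only on $r$, and for which the HZ method with Algorithm \ref{alg:back} and $\ahi=1$, started at $(x_0,0)$, generates points $\tilde x_k$ with
\begin{align*}
f(\tilde x_N)-f^\star\ge H,\qquad \min_{k\le N}\norm{\nabla f(\tilde x_k)}\ge\frac r2,\qquad \Delta\le4H,\qquad D\le\frac{9H}{r}.
\end{align*}
In the computation of $\tilde x_N$, no denominator vanishes and no Armijo test holds with equality. If all $\beta_k$ in the model run are positive, the HZ+ method generates the same points.
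\end{lemma}
\begin{proof}
Let $\bar F$ be the convolution of $F$ with a standard radial mollifier of radius $r$. Then $\bar F$ is smooth and convex, and $\bar F\ge F$ by Jensen's inequality. By (M1), $\bar F=F$ near each $x_k$. Moreover, $\norm{\nabla\bar F}\le1/r$, $\ip{\nabla\bar F}{\bar e}\le-r$, and the Hessian of $\bar F$ is bounded in terms of $r$. We identify $\real^2$ with $\real^2\times\{0\}$ and regard $F$ and $\bar F$ as functions on $\real^3$ that do not depend on the third variable. Fix a smooth convex function $h:\real\to\real$ with $h(t)=\max\{t,0\}$ for $\abs{t}\ge1/2$. It is nondecreasing, and $h(t)\ge\max\{t,0\}$ for all $t$.

Let $I$ be the set of indices $k$ with a free update. For $k\in I$, by \eqref{eq:free} and $\ip{g_k}{\eta_k}<0$, we can append a third coordinate to $p_k$ to obtain $\hat p_k\in\real^3$ with
\begin{align}\label{eq:phat}
\beta_{k+1}=\ip{g_k}{\hat p_k}-\mu\norm{\hat p_k}^2\ip{g_k}{\eta_k}.
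\end{align}
Put $\psi_k(x):=a_k\ip{\hat p_k}{x-x_k}-1$, where $a_k>0$ is so large that $\psi_k(x_l)\ge1$ for all $l>k$. For $\varepsilon>0$, define
\begin{align*}
\Psi:=\bar F-F(x_N)+2H+\sum_{k\in I}\varepsilon^{k+1}\,h\circ\psi_k,\qquad f:=h\circ\Psi.
\end{align*}
The function $f$ is smooth and convex. The gradient and Hessian of the sum tend to zero uniformly as $\varepsilon\to0$. Hence, for small $\varepsilon$, the Hessian of $f$ is bounded in terms of $r$ alone. We have $f\ge\Psi\ge F-F(x_N)+2H$ everywhere, and $f=\Psi$ on a fixed neighborhood of each $x_k$.

We show by induction that the iterates and directions for $f$ satisfy $\tilde x_k\to x_k$ and $\tilde\eta_k\to\eta_k$ as $\varepsilon\to0$. This is clear for $k=0$. Assume it for some $k<N$. By (M2), the step size $\alpha_k$ passes the Armijo test strictly for small $\varepsilon$. If $\alpha_k<1$, then (M2) also gives $f(\tilde x_k+\alpha\tilde\eta_k)>f(\tilde x_k)$ for $\alpha=\alpha_k/\rho$, and by convexity for all larger $\alpha$. Thus Algorithm \ref{alg:back} returns $\alpha_k$, and $\tilde x_{k+1}\to x_{k+1}$.

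Let $k<N-1$. If $g_{k+1}\ne g_k$, then $\ip{g_{k+1}-g_k}{\eta_k}>0$ by (P2) applied to $\bar F$, and $\tilde\eta_{k+1}\to\eta_{k+1}$ by the continuity of \eqref{eq:HZ}. If $k\in I$, consider $\tilde y:=\nabla f(\tilde x_{k+1})-\nabla f(\tilde x_k)$. For small $\varepsilon$, the function $\bar F$ has exactly the same gradient at $\tilde x_k$ and $\tilde x_{k+1}$, and so does $h\circ\psi_l$ for each $l<k$. Since $\psi_k(x_k)=-1$ and $\psi_k(x_{k+1})\ge1$, we get
\begin{align*}
\tilde y=\varepsilon^{k+1}\left(a_k\hat p_k+O(\varepsilon)\right).
\end{align*}
Hence $\ip{\tilde y}{\tilde\eta_k}>0$ and $\tilde y/\ip{\tilde y}{\tilde\eta_k}\to\hat p_k$. By \eqref{eq:phat}, the HZ parameter tends to $\beta_{k+1}$. This completes the induction. It also proves the statement about HZ+.

For small $\varepsilon$, we now have $f(\tilde x_0)\le4H$ and $f(\tilde x_N)\ge H$, and $\ip{\nabla\Psi}{\bar e}\le-r/2$ everywhere. The last inequality gives the bound on the gradients. It also shows that, from any point with $f\le4H$, a move of length $9H/r$ along $\bar e$ reaches the set $\{\Psi\le-1/2\}$, on which $f=0=f^\star$.
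\end{proof}

An initial part of a model run is again a model run. To prove Theorem \ref{thm:lower}, we therefore need model runs with at least $N$ steps, cost at most $C/\omega(N)$, and margin independent of $N$. We write points of the plane as $(u,v)$.

\subsection{Runs of Quadratic Length}
The first construction proceeds in cycles of bounded cost. Each cycle divides the slope of the search direction by four. In the $j$th cycle, backtracking takes a number of steps proportional to $j$ to approach a kink of $F$.

\begin{proposition}\label{prop:quadratic}
Let $\mu>1/4$. There is $r>0$, depending only on $\mu,\rho,c_1$, such that for every integer $T\ge1$ there is a model run with margin $r$, at least $cT^2$ steps, cost at most $CT$, and all $\beta_k$ positive.
\end{proposition}
\begin{proof}
Let $K$ be a large constant. The symbols $o$, $O$, and $\Theta$ refer to $K\to\infty$ and are uniform in $j$ and $T$, and $\Theta(\cdot)$ denotes a positive quantity. Put $\nu_j:=4^{-j}K^{-2}$ and $\lambda:=2+6/\mu$. The pieces are $A_0,\dots,A_T$ and $S_j,W_j$ for $0\le j<T$, where
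\begin{gather*}
\nabla A_0=-\lambda\nu_0(1,\nu_0),\qquad \nabla A_j=(-\lambda_j\nu_j,1)\quad(j\ge1),\\
\nabla S_j=K(-\nu_j,1),\qquad W_j=S_j+\sqrt K\,\nu_j(u-P_j).
\end{gather*}
The numbers $\lambda_j=\lambda+o(1)$ and $P_j$, and the additive constants, are chosen below. We first construct a path and assign a piece to each iterate. We then verify that the assigned piece is the maximal one.

\emph{Step 1: the updates.} Every direction will have the form $U(1,m)$ with \emph{width} $U>0$ and \emph{slope} $m\in(0,\nu_0]$. Suppose that the new gradient is $a(-\nu,1)$. Eliminating $\beta$ from $U_+(1,m_+)=-a(-\nu,1)+\beta U(1,m)$ gives
\begin{align}\label{eq:slope}
U_+(m-m_+)=a(1+\nu m).
\end{align}
Since $u$ increases along the path, we can use $p_k=(1/U,0)$ in every free update. Then \eqref{eq:free} reads $U_+\ge-\mu\ip{g_k}{(1,m)}$. The right-hand side and the first component of $g_k$ are both $O(1/K)$. Hence a free update can produce any width $U_+\ge1$, and the corresponding $\beta$ is positive.

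Next, let $\nu=\nu_{j+1}$, and consider a step of slope $2\nu$ along which the gradient changes from $\nabla S_j$ to $g_+=a(-\zeta\nu,1)$, where $0<a\le1$ and $\abs{\zeta-\lambda}\le1/\mu$. With $y=g_+-\nabla S_j$, we have $\ip{g_+}{(1,2\nu)}=-a\nu(\zeta-2)$ and
\begin{align*}
\frac{\nu y}{\ip{y}{(1,2\nu)}}=\frac{((4K-a\zeta)\nu,\;a-K)}{2K-a\zeta+2a}=\left(0,-\frac12\right)+o(1).
\end{align*}
By \eqref{eq:HZ} and \eqref{eq:slope}, uniformly in $a$ and $\zeta$, the HZ parameter is positive and
\begin{align}\label{eq:cross}
U_+=(b(\zeta)+o(1))\frac a\nu,\qquad \frac{m_+}{\nu}=2-\frac{1}{b(\zeta)}+o(1),
\end{align}
where $b(\zeta):=\mu(\zeta-2)/4-1/2\in[3/4,5/4]$. The function $2-1/b(\zeta)$ is strictly increasing and equals $1$ at $\zeta=\lambda$. For $a=1$, the intermediate value theorem therefore gives $\zeta=\lambda+o(1)$ with $m_+=(1+K^{-3})\nu$. We take this $\zeta$ as $\lambda_{j+1}$.

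\emph{Step 2: the path.} Let $x_0=0$ and $A_0(0)=0$. Cycle $j$, for $0\le j<T$, starts at a point assigned to $A_j$ and consists of the following steps. All step sizes are $1$, except in (d).
\begin{description}
\item[(a)] One step that ends at a point assigned to $A_j$. For $j\ge1$, Step 1 shows that it has slope $(1+K^{-3})\nu_j$ and width $(1+o(1))/\nu_j$. For $j=0$, it is $-\nabla A_0$, which has slope $\nu_0$.

\item[(b)] One step of slope $\nu_j$ and width $(1+o(1))K^3/\nu_j$, obtained by a free update. For $j\ge1$, this agrees with \eqref{eq:slope}. For $j=0$, the update preserves the slope, and we choose the width $K^3/\nu_0$. We assign the endpoint to $S_j$ and fix the constant of $S_j$ by requiring $S_j-A_j=2K^2$ there.

\item[(c)] One step given by the HZ update, which ends at a point assigned to $S_j$. Let $y=\nabla S_j-\nabla A_j$. Since $\ip{\nabla S_j}{(1,\nu_j)}=0$, the second term of \eqref{eq:HZ} vanishes. The direction is then orthogonal to $y$, so $S_j-A_j$ remains equal to $2K^2$. We have $\ip{\nabla S_j}{y}=(1+o(1))K^2$ and $\ip{y}{(1,\nu_j)}=\Theta(\nu_j)$. Hence the width is $\Theta(K^2/\nu_j)$, the parameter $\beta$ is positive, and by \eqref{eq:slope} the slope is $\nu_j-\Theta(\nu_j/K)$. We choose $P_j$ so that $P_j-u=1/\nu_j$ at the endpoint.

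\item[(d)] With $\bar\rho:=(1+\rho)/2$, a sequence of
\begin{align*}
N_j:=\left\lfloor\frac{\log(1/\nu_j)}{\log(1/(1-\bar\rho))}\right\rfloor
\end{align*}
steps that end at points assigned to $S_j$. Each covers the fraction $\bar\rho$ of the remaining distance $d=P_j-u$, so that $d\ge1$ throughout. For this we use a free update with width $\bar\rho d\rho^{-i}$ and the step size $\rho^i$. We take the integers $i\ge1$ so large that the widths are at least $1$ and, by \eqref{eq:slope}, the slope decreases by at most $\nu_j/K$ in total.

\item[(e)] One step of slope $\nu_j/2=2\nu_{j+1}$, obtained by a free update. By \eqref{eq:slope}, its width is $(2+o(1))K/\nu_j$, so it crosses the line $u=P_j$. We assign the endpoint to $A_{j+1}$ and fix the constant of $A_{j+1}$ by requiring $A_{j+1}-W_j=1$ there.
\end{description}
The slopes and widths give the following changes of $A_j$ and $S_j$ in cycle $j$.
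\begin{center}
\begin{tabular}{c|ccccc}
 & (a) & (b) & (c) & (d), in total & (e)\\
\hline
$A_j$ & $O(1)$ & $-\Theta(K^3)$ & $-\Theta(K^2)$ & $O(1)$ & $O(K)$\\
$S_j$ & $O(1)$ & $0$ & same as $A_j$ & $O(1)$ & $-(1+o(1))K^2$
\end{tabular}
\end{center}
At the end of (e), we have $0<W_j-S_j=O(K^{3/2})$, and hence
\begin{align}\label{eq:Agap}
A_{j+1}-A_j=(1+o(1))K^2\quad\text{at the end of cycle }j.
\end{align}

\emph{Step 3: condition (M1).} Consider first the list $S_0,W_0,S_1,W_1,\dots$. Each member minus its predecessor is an increasing function of $u$ alone. The difference $W_j-S_j$ changes sign at $u=P_j$. For $1\le j<T$, the difference $A_j-W_{j-1}$ equals $1$ at the start of cycle $j$. During (a) and (b) it increases at the rate $(3+o(1))K\nu_j$ per unit of $u$. At the start of (b) it is therefore $O(K)$, whereas $S_j-A_j=-\Theta(K^3)$. It follows that $S_j-W_{j-1}$ is at most $-1$ at the start of (b) and at least $1$ at its end.

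Consider next the list $A_0,A_1,\dots$. Along the whole path, $A_{j+1}-A_j$ increases at the rate $\Theta(\nu_j)$ per unit of $u$. By \eqref{eq:Agap} and the width of (b), it is at most $-1$ up to the start of (b) in cycle $j$. It is at least $1$ from the end of cycle $j$ onward.

Now take an iterate assigned to $A_j$. There, $A_j$ exceeds every other $A_i$ by at least $1$. The largest member of the first list is $W_{j-1}$ if $j\ge1$ and $S_0$ if $j=0$. In both cases it is at most $A_j-1$.

Take an iterate assigned to $S_j$. Since $P_j-u\ge1$, we have $W_j\le S_j$ on the unit disk about it. Every member of the first list other than $S_j$ and $W_j$ is at most $S_j-1$ at the iterate. The largest member of the second list is $A_j$ or $A_{j+1}$. By \eqref{eq:Agap}, both are at most $A_j+(1+o(1))K^2$, whereas $S_j=A_j+2K^2+O(1)$.

All gradients have norm at most $2K$, so (M1) holds with $r=K^{-5}$. The conditions on the pieces in Definition \ref{def:model} hold with $\bar e=(1,-1)/\sqrt2$.

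\emph{Step 4: condition (M2).} The slopes in Step 2 show that all directions are descent directions. In (a), (c), and (d), the decrease of $F$ equals the linear prediction $-\alpha_k\ip{g_k}{\eta_k}$. In (b), the prediction is $\Theta(K^3)$ and the decrease falls short of it by $2K^2$. In (e), the prediction is $(1+o(1))K^2$ and the shortfall is $O(K^{3/2})$. Since $c_1<1$, the strict Armijo inequality holds for large $K$.

In (d), the last rejected trial step increases $u$ by $\bar\rho d/\rho$. The value of $W_j$ at this trial point minus the current value of $F$ is
\begin{align*}
\sqrt K\,\nu_j\left(\bar\rho/\rho-1\right)d-O(\nu_jd).
\end{align*}
This is positive for large $K$ because $\bar\rho>\rho$.

We now fix $K$. Condition (M3) holds by construction. Each cycle decreases $F$ by $O(K^3)$, and cycle $j$ has $N_j+4\ge c(j+1)$ steps. Summing over $j<T$ completes the proof.
\end{proof}

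Because all $\beta_k$ are positive, the resulting lower bound of order $1/\sqrt N$ applies to every truncation that leaves positive values of $\beta^{\mathrm{HZ}}_k$ unchanged, including the one in \cite{hz}.

\subsection{Longer Runs for $\mu\le1/2$}
For $\mu\le1/2$, a free update can reverse the direction without improving its angle with the gradient. Choose orthonormal coordinates in which $g_k=g_{k+1}=(0,\gamma)$ with $\gamma>0$. Let $\eta_k=U(\pm1,-\tau)$ with $U,\tau>0$, and suppose that the second coordinate decreases at step $k$ and at all later steps. Then we may take $p_k=(0,-1/(U\tau))$, and \eqref{eq:free} allows $\beta_{k+1}=-(1-\vartheta)\gamma/(U\tau)$ for every $\vartheta\ge\mu$. For $\vartheta<1$, this gives
\begin{align}\label{eq:reverse}
\eta_{k+1}=U_+(\mp1,-\tau_+),\qquad U_+=\frac{(1-\vartheta)\gamma}{\tau},\qquad \tau_+=\frac{\vartheta}{1-\vartheta}\,\tau.
\end{align}

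\begin{proposition}\label{prop:exponential}
Let $\mu=1/2$. There is $r>0$, depending only on $\rho$ and $c_1$, such that for every sufficiently large integer $T$ there is a model run with margin $r$, at least $4^T$ steps, and cost at most $CT$.
\end{proposition}
\begin{proof}
We keep the notation of the preceding proof and let $\bar x$ be the last point of the run constructed there. Replace $A_T$ by the affine function $Z$ that has the same value at $\bar x$ and has gradient $a(-\lambda\nu_T,1)$, where $a=K^{-4}$. Rotate the axes to obtain orthonormal coordinates $(u',v')$, centered at $\bar x$, in which $\nabla Z=(0,\gamma)$. The angle of rotation is $(\lambda+o(1))\nu_T$, and $\gamma=(1+o(1))a$. By \eqref{eq:cross}, the HZ direction at $\bar x$ is $U(1,-\tau)$ in these coordinates, with $U=\Theta(a/\nu_T)$ and $\tau=(\lambda-1+o(1))\nu_T$.

We append $4^T$ steps. The first uses this direction, and the others use \eqref{eq:reverse} with $\vartheta=1/2$. The later directions thus alternate between $\frac{\gamma}{2\tau}(-1,-\tau)$ and $\frac{\gamma}{2\tau}(1,-\tau)$. For fixed $K$, both $U$ and $\gamma/(2\tau)$ tend to infinity with $T$. For large $T$, we can therefore choose step sizes in $\{\rho,\rho^2,\dots\}$ such that the first step changes $u'$ by $d_0\in[2,2/\rho)$, and every later step changes it by $\mp d_1$ with a fixed $d_1\in[d_0,d_0/\rho)$. The values of $u'$ at the new iterates alternate between the endpoints of the interval $[d_0-d_1,d_0]$, which contains $0$.

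Put $\delta:=1/\rho-1$, and add the two pieces
\begin{align*}
Z_+:=Z+Ka\nu_T(u'-d_0-\delta),\qquad Z_-:=Z+Ka\nu_T(d_0-d_1-\delta-u').
\end{align*}
They are at most $Z$ within distance $\delta$ of $\bar x$ and of each new iterate. In each new step, the last rejected trial point overshoots an endpoint of the interval by at least $2\delta$. There, $Z_+$ or $Z_-$ exceeds $Z$ by at least $Ka\nu_T\delta$, whereas $Z$ has decreased by only $O(a\nu_T)$. For large $K$, this gives the last condition in (M2).

It remains to compare the old and new pieces. At $\bar x$, the piece $Z$ exceeds every remaining old piece by at least $1$. The new iterates differ from $\bar x$ by $O(1)$ in $u$ and by $O(4^T\nu_T)=O(K^{-2})$ in $v$. Every piece has $u$-derivative $O(1/K)$ and $v$-derivative $O(K)$. Hence $Z$ exceeds the old pieces by at least $1/2$ at the new iterates.

At an iterate preceding $\bar x$, the coordinate $v$ is smaller than at $\bar x$, and $u$ differs by $O(K^3/\nu_T)$. The pieces $Z$ and $Z_\pm$ have positive $v$-derivative and $u$-derivative $O(Ka\nu_T)$. They are therefore at most $Z(\bar x)+O(1)$ at such an iterate. The assigned piece is at least $Z(\bar x)+(1+o(1))K^2$ there, because of the decrease in the last step (e).

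Thus (M1), (M2), and the conditions on the pieces hold with the same $r=K^{-5}$ and $\bar e$. All new iterates lie to the right of the start of the last step (e), so the old vectors $p_k$ remain valid in (M3). The new steps decrease $F$ by less than $1$ in total.
\end{proof}

\begin{proposition}\label{prop:unbounded}
Let $1/4<\mu<1/2$. There is $r>0$, depending only on $\mu,\rho,c_1$, such that there are arbitrarily long model runs with margin $r$ and cost at most $C$.
\end{proposition}
\begin{proof}
For a large constant $K$, let
\begin{align*}
F(u,v):=v+K\max\{0,\,u-1,\,-u-1\},\qquad x_0:=(-K,0),\qquad\bar e:=(0,-1).
\end{align*}
The step $\eta_0=(K,-1)$ leads to $x_1=(0,-1)$. It decreases $F$ by $K^2-K+1$, which exceeds $c_1(K^2+1)$ for large $K$. Formula \eqref{eq:HZ} gives $\beta_1=\mu/K^2$ and $\eta_1=(\mu/K,-1-\mu/K^2)$.

All further iterates will lie in the strip $\abs{u}<1$. Fix $\mu'\in(\mu,1/2)$. For $k\ge2$, we obtain $\eta_k$ from \eqref{eq:reverse} with $\gamma=1$ and some $\vartheta_k\in[\mu,\mu']$. Write $\eta_k=U_k(\pm1,-\tau_k)$ for $k\ge1$, and let $d_k$ be the distance from $x_k$ to the side of the strip toward which $\eta_k$ points.

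The number $d_k$ does not depend on $\vartheta_k$. As $\vartheta_k$ varies, $\log U_k$ ranges over an interval of the fixed length $\log((1-\mu)/(1-\mu'))$. Hence there is $\delta\in(0,1/2)$, depending only on $\mu$, $\mu'$, and $\rho$, for which we can always choose $\vartheta_k$ so that
\begin{align}\label{eq:avoid}
\rho^iU_k\notin\left((1-\delta)d_k,\,(1+\delta)d_k\right)\quad\text{for all integers }i.
\end{align}
For $k\ge1$, let $\alpha_k$ be the largest element of $\{1,\rho,\dots\}$ with $w_k:=\alpha_kU_k\le(1-\delta)d_k$. Then $x_{k+1}$ lies in the strip and $d_{k+1}=2-d_k+w_k$. Note that $\alpha_1=1$ and $w_1\le1/2$.

We claim that $d_k\ge\rho/2$ for all $k\ge1$. We have $d_1=1$, $d_2\ge1$, and $d_3=1-w_1+w_2\ge1/2$. Let $k\ge3$. If $\alpha_k<1$, then $w_k\ge\rho d_k$ by \eqref{eq:avoid}, and so $d_{k+1}\ge2-(1-\rho)d_k\ge2\rho$. If $\alpha_k=1$, then \eqref{eq:reverse} gives
\begin{align*}
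w_k=U_k=\frac{1-\vartheta_k}{\vartheta_{k-1}}U_{k-1}>U_{k-1}\ge w_{k-1},
\end{align*}
and so $d_{k+1}=d_{k-1}+w_k-w_{k-1}\ge d_{k-1}$. This proves the claim.

The iterates therefore stay at distance at least $\delta\rho/2$ from both sides of the strip, which gives (M1) for a suitable $r$. If $\alpha_k<1$, then by \eqref{eq:avoid} the last rejected trial point lies at least $\delta\rho/2$ outside the strip. Its coordinate $v$ is lower than that of $x_k$ by at most $U_k\tau_k=\vartheta_k<1/2$. Thus (M2) holds once $K\delta\rho\ge1$. Finally, $\tau_{k+1}\le\tau_k\mu'/(1-\mu')$ and $\mu'<1/2$. The total decrease after $x_1$ is at most $2\sum_k\tau_k$, which is bounded independently of the number of steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For HZ with $\mu>1/2$ and for HZ+, use Proposition \ref{prop:quadratic} with $T$ of order $\sqrt N$. For HZ with $\mu=1/2$, use Proposition \ref{prop:exponential} with $T$ of order $\log(N+1)$. For HZ with $\mu<1/2$, use Proposition \ref{prop:unbounded}. In each case we obtain a model run with $N$ steps, a fixed margin $r$, and cost $H\le C/\omega(N)$. Lemma \ref{lem:model} then gives a function whose gradient has a Lipschitz constant $L_0\ge1$ independent of $N$, and for which
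\begin{align*}
\frac{f(x_N)-f^\star}{D^2}\ge\frac{r^2}{81H},\qquad \frac{\min_{k\le N}\norm{g_k}^2}{\Delta}\ge\frac{r^2}{16H}.
\end{align*}
This is the assertion for $\ahi=1$, and the general case follows by scaling.
\end{proof}

\section{Lower Bounds on Riemannian Manifolds}\label{sec:manifold}
The examples can be shrunk without changing the ratios in Theorem \ref{thm:lower}. Consequently, no choice of metric or retraction removes them.

\begin{theorem}\label{thm:manifold}
Let $M$ be a Riemannian manifold of dimension $n\ge3$, let $R$ be any retraction, and let $x_0\in M$. Consider the HZ or HZ+ method with Algorithm \ref{alg:back}, and put $L:=2L_0/\ahi$. For every $N\ge1$, there are a geodesic ball $\mathcal{B}$ about $x_0$ and a smooth function $f:\mathcal{B}\to\real$ with a unique minimizer $x^\star$ such that the following hold. The eigenvalues of the Riemannian Hessian of $f$ lie in $[m_N,L]$ for some $m_N>0$. All trial points of the first $N$ iterations lie in $\mathcal{B}$. Moreover,
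\begin{align*}
f(x_N)-f(x^\star)&\ge cL\dist(x_0,x^\star)^2\,\omega(N),\\
\min_{k\le N}\norm{g_k}^2&\ge cL\left(f(x_0)-f(x^\star)\right)\omega(N),
\end{align*}
where $c>0$ depends only on $\mu$, $\rho$, and $c_1$.
\end{theorem}
\begin{proof}
Take the example of Theorem \ref{thm:lower}, translate its starting point to the origin, and extend it trivially to $\real^n$. By Lemma \ref{lem:model}, the computation of the $N$th iterate involves only nonzero denominators and strictly decided Armijo tests. The first $N$ iterations therefore depend continuously on the function, the metric, and the retraction, in the $C^1$ topology on compact sets.

Let $z^\star$ be the minimizer nearest to the origin, so that $\norm{z^\star}\le D$. Add $\varepsilon\norm{z-z^\star}^2$ to the function, and call the result $\hat f$. For small $\varepsilon>0$, it has the unique minimizer $z^\star$, and its Hessian has eigenvalues in $[2\varepsilon,3L/4]$. By continuity, the two asserted inequalities hold for $\hat f$ in $\real^n$. Fix a Euclidean ball about the origin that contains $z^\star$ and all trial points in its interior.

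Identify $T_{x_0}M$ isometrically with $\real^n$. For small $t>0$, use $z\mapsto\exp_{x_0}(tz)$ as coordinates on this ball, let $\mathcal{B}$ be its image, and put $f(\exp_{x_0}(tz)):=t^2\hat f(z)$. Dividing both $f$ and the metric by $t^2$ leaves the iterates, the eigenvalues of the Hessian, and the asserted inequalities unchanged. After this division, the function in coordinates is $\hat f$. As $t\to0$, the metric tends to the Euclidean metric and the retraction tends to $(z,\eta)\mapsto z+\eta$, both in $C^1$ on compact sets. Hence the scaled vector transport tends to the identity, and the Riemannian Hessian tends uniformly to $\nabla^2\hat f$ on the ball. By continuity, the conclusions hold for small $t$ with $m_N=\varepsilon$, after $c$ is halved.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined the worst-case order of convergence of the HZ and HZ+ methods with backtracking for convex functions with Lipschitz gradient on $\real^n$, for $n\ge3$ and fixed $L\ge L_0/\ahi$. For the HZ method, the order is $1/\sqrt N$ if $\mu>1/2$ and $1/\log N$ if $\mu=1/2$, and there is no uniform rate if $1/4<\mu<1/2$. For the HZ+ method, it is $1/\sqrt N$ for every $\mu>1/4$. Under the Wolfe conditions, both methods achieve $O(1/N)$. Thus the sufficient descent theorem of \cite{si} cannot be strengthened to give the steepest descent rate independently of the line search, for any value of $\mu$. The lower bounds persist locally on every Riemannian manifold of dimension at least three, with every retraction. We have not proved matching upper bounds on curved manifolds, nor that a single function exhibits these rates for all $N$.

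\end{document}
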